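# A Short Proof of Polynomial Characteristic Sets for k-Acceptable Languages over Totally Ordered Alphabets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A characteristic set is a sample whose presence in the input forces a learner to return the target language. Jitpattanakul and Surarerks gave such a set for their algorithm KRPNI. Its size is O(n³k) for a language recognized by an automaton with n states and at most k interval-labelled edges per state. We give a short proof of their theorem, for finite totally ordered alphabets and for KRPNI as we specify it from their verbal description. The proof rests on one observation: every merge that the algorithm tries is either correct or refuted by two strings of the characteristic set. One induction then covers that set and all larger samples together.

## 1. INTRODUCTION

Grammatical inference asks how an automaton or a grammar can be recovered from examples of its language. Gold formalized the question as identification in the limit [1], and later considered how much time and data it requires [2]. De la Higuera [3] measured the data by the size of a characteristic set. For regular languages, Oncina and García [4] built polynomial characteristic sets for the state-merging algorithm RPNI. These sets grow with the alphabet.

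Over an ordered alphabet, one edge can carry a whole interval of letters. De la Higuera [5] asked about learning automata with at most k such edges per state, whose languages are called k-acceptable. Jitpattanakul and Surarerks [6] gave characteristic sets of size O(n³k) for their algorithm KRPNI, independently of the size of the alphabet. Their argument treats two language inclusions separately, each through a homomorphism with four conditions. The first inclusion also uses an induction with three cases. Both lemmas are stated for the characteristic set alone, and the passage to larger samples is made without further argument.

Related theorems are known for other learners. Fisman, Frenkel and Zilles [7] learn symbolic automata with interval labels by filtering the sample, calling a learner for ordinary automata, and generalizing its output. Habermehl and Loulergue [8] combine merging with the splitting of transitions and identify the target one transition at a time. Their sample resembles that of [6] but uses lower endpoints only.

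This paper gives a shorter proof of the theorem of [6], with the same set and the same bound. The use of short prefixes, a kernel and distinguishing suffixes to control merges is due to Oncina and García. Putting both endpoints of every interval in the kernel is due to Jitpattanakul and Surarerks. Our contribution is the simplified argument. Its key point is that two neighbouring letters read at a chosen state either lie in one target interval or are both endpoints, whatever else the sample contains.

Section 2 fixes notation and Section 3 specifies the algorithm. Section 4 contains the proof, Section 5 discusses it, and Section 6 concludes.

## 2. PRELIMINARIES

### 2.1 Basic Definitions and Notations

Let Σ be a nonempty, finite, totally ordered alphabet, and let λ be the empty string. Strings are compared first by length and then lexicographically. Thus, for letters a and c, the inequality yc ≤ ua implies y ≤ u. The order on Σ is introduced in [6] as a partial order, but the least strings and smallest states used there presuppose that it is total.

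For a language L, a string w *distinguishes* x and y if exactly one of xw and yw is in L. If no such w exists, x and y are *equivalent*, written x ∼ y. Note that x ∼ y implies xc ∼ yc.

The only external result we need is Moore's bound [9]: in a complete deterministic automaton with m states, two states that accept different languages are distinguished by a string of length less than m.

### 2.2 k-Acceptable languages and k-edge deterministic finite automata

Our automata may mark states as accepting or rejecting, and their transition function δ may be partial. The states δ(q,c) are the *children* of q. An *edge* of q is a maximal interval of letters that all lead from q to the same child. For k ≥ 1, a *k-DFA* is a deterministic finite automaton with at most k edges per state, and its language is *k-acceptable*.

Fix such a language L. Let Short(x) be the least string equivalent to x, and let SP be the set of all these *short prefixes*. The *canonical automaton* M has state set SP, initial state λ, and a transition from u to Short(uc) on each letter c. Its states in L are accepting and the others are rejecting. It recognizes L.

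Suppose a k-DFA A with n states recognizes L. Strings that reach the same state of A are equivalent. Hence, if A is complete, M has at most n states, and each edge of A at the state reached by u lies within an edge of u in M. In that case M is itself a k-DFA, the canonical k-DFA of [6].

An incomplete A can be completed with one rejecting sink and at most k+1 new edges per state. So in all cases

> **(1)** M has at most n+1 states and at most 2k+1 edges per state.

In the incomplete case, M becomes a k-DFA for L once we omit the edges into the state, if any, from which nothing is accepted. Indeed, every other edge contains an edge of A.

### 2.3 Characteristic sets for language learning

A *sample* of L is a pair S = (S₊, S₋) of finite sets with S₊ ⊆ L and S₋ ∩ L = ∅. Its strings are called *examples*. We write Pref(S) for the set of their prefixes and ‖S‖ for the sum of their lengths.

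**Definition 1 (characteristic set [3]).** A sample CS of L is *characteristic* for a learner if the learner returns an automaton recognizing L on every sample S of L with S ⊇ CS, including CS itself.

## 3. LEARNING K-ACCEPTABLE LANGUAGES

The specification below follows the description of the procedures and the worked example in [6, Section 3]. The pseudocode figure of that paper was not available to us, and "KRPNI" in our statements means the algorithm given here. Section 5 shows that several details left open by the description do not affect the result.

The algorithm starts from the prefix tree PTA(S). Its states are the strings of Pref(S), its initial state is λ, and its transitions lead from x to xc on the letter c. Positive examples are marked accepting and negative examples rejecting. There are four procedures.

- **Choose** returns the least state not yet chosen.
- **Merge(x,y)** identifies x and y. Then, while some state has transitions on one letter to two different states, it identifies those two states. In each identification the smaller string survives and inherits the marks and the incoming and outgoing transitions of the other.
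- **Compatible** checks that no state has both marks. To *try* an operation is to perform it, keep the result if it is compatible, and undo it otherwise.
- **Secure(u)** lists the letters read at u in increasing order. For each two neighbours b < c on this list, it tries to *join* them. This means adding transitions from u to δ(u,b) on all letters strictly between b and c, and applying Merge(δ(u,b), δ(u,c)).

```
KRPNI(S)
1  H := PTA(S)
2  while some state of H has not been chosen
3      u := Choose
4      Secure(u)
5      for each edge of u, from left to right, with current target r
6          try Merge(p,r) for the states p < r in increasing order,
           stopping at the first success
7  return H
```

A *round* is one pass through lines 3–6.

The operations only add transitions and replace states by smaller ones, so the paths of the prefix tree persist. Hence every example always reaches a state carrying its mark, and

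> **(2)** each x ∈ Pref(S) reaches a state ≤ x, namely x itself if x is still a state. In particular, a state yc is a child of a state ≤ y.

## 4. CHARACTERISTIC SETS FOR LEARNING K-ACCEPTABLE LANGUAGES

An *endpoint* of u ∈ SP is the first or last letter of an edge of u in M. The *kernel* is

N = {λ} ∪ {ua : u ∈ SP and a is an endpoint of u}.

We have SP ⊆ N. Indeed, if yc is a short prefix, then y is a short prefix and c is the first letter of its edge. Otherwise, decreasing y or c would give a smaller equivalent string.

For v ≁ v′, let w(v,v′) be the least string distinguishing them. It depends only on the unordered pair of their classes. Define

CS = N ∪ {v·w(v,v′) : v, v′ ∈ N and v ≁ v′},

with every string labelled according to L. These are exactly the strings required in [6]. There one member of each pair is a short prefix, but this makes no difference, since w(v,v′) = w(v,Short(v′)).

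**Example.** The running example of [6] has Σ = {1,…,5} and SP = {λ,4}. The edges [1,3] of λ and [2,5] of 4 lead to the accepting state λ. The edges [4,5] of λ and [1,1] of 4 lead to the rejecting state 4. Thus CS₊ = {λ,1,3,42,45} and CS₋ = {4,5,41}.

Add the positive example 43. In the round of state 4, Secure lists the letters 1, 2, 3, 5. The join of 1 and 2 is refuted by the examples 41 and 42. The extra letter 3 is compared only with 2 and 5, and both of these joins are correct.

From now on, fix a sample S ⊇ CS of L. Call an automaton arising in the run, possibly in the middle of a merge, *sound* if

- every short prefix is a state,
- every transition from x to y on a letter c satisfies xc ∼ y, and
- accepting states belong to L and rejecting states do not.

The prefix tree is sound, because SP ⊆ N ⊆ CS. A sound automaton is compatible, and in it a string can reach only states equivalent to that string.

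**Lemma 1.** *Let x and y be states of a sound automaton arising in the run.*

*(a) If x ∼ y, the result of Merge(x,y) is sound, and hence compatible.*

*(b) If x ≁ y and both are reached by kernel strings, the result is not compatible.*

**Proof.** (a) Replacing a state by a smaller equivalent one removes no short prefix and preserves the other two conditions. Every further identification is of the same kind, since two transitions from z on c, to z′ and z″, give z′ ∼ zc ∼ z″.

(b) Let v, v′ ∈ N reach x and y. Then v ≁ v′. With w = w(v,v′), the strings vw and v′w are examples with opposite labels. After the merge they reach the same state, which therefore has both marks. ∎

**Lemma 2.** *After each round, H is sound, and every state chosen so far is a short prefix with the same outgoing transitions as in M.*

**Proof.** The statement holds before the first round. Assume it holds when u is chosen. All states smaller than u were chosen earlier. By (2), u is λ or a child of one of them, so u ∈ SP.

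*Line 4.* Since N ⊆ CS, the list made by Secure contains every endpoint of u. Let b < c be neighbours on the list.

If b and c lie in one edge of u in M, then uz ∼ ub for all z ∈ [b,c]. The added transitions therefore preserve soundness, and the two children are equivalent. By Lemma 1(a), the join succeeds and H stays sound.

Otherwise, since no endpoint lies strictly between them, b ends one edge and c begins the next. No transitions are added, and ub and uc are inequivalent kernel strings. By Lemma 1(b), the join fails.

After line 4, therefore, H is sound and the edges of u are the same intervals as in M.

*Lines 5–6.* Consider an edge of u with first letter a and current target r. The kernel string ua reaches r, so r ≤ ua by (2).

Every state p < r is also reached by a kernel string. This is clear for p = λ. If p = yc, then y ≤ u, so by (2) p is a child of a state q ≤ u. This q is a short prefix whose edges are the intervals it has in M. Hence qa′ reaches p for some endpoint a′ of q.

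By Lemma 1, Merge(p,r) succeeds exactly when p ∼ r, and H stays sound. The least state equivalent to r is Short(r). So either r = Short(r) and nothing changes, or r is merged into Short(r). In both cases the edge now leads to Short(ua), as in M.

Finally, transitions between short prefixes are never altered, because no short prefix is removed. ∎

**Theorem 1.** *Let L be a k-acceptable language over a finite totally ordered alphabet. On every sample S ⊇ CS of L, KRPNI as specified in Section 3 returns the canonical automaton of L. In particular, CS is a characteristic set.*

**Proof.** Each round chooses a new element of the finite set Pref(S), so the algorithm stops, with every remaining state chosen. By Lemma 2, its states are then exactly the short prefixes, and its transitions are those of M. Each short prefix is an example and so carries a mark, which is correct by soundness. ∎

**Theorem 2.** *If such a language L is recognized by a k-DFA with n states, then CS has O(n²k) strings and ‖CS‖ = O(n³k). The constants do not depend on the alphabet.*

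**Proof.** Put m = |SP|. By (1), m ≤ n+1 and |N| ≤ 1 + 2m(2k+1). Each v ∈ N contributes itself and at most one string for each of the other m−1 classes. Thus CS has at most m|N| strings.

A short prefix labels a shortest path in M from λ to its state, so its length is less than m. Kernel strings therefore have length at most m. By Moore's bound, each w(v,v′) has length less than m. Hence

‖CS‖ ≤ 2m²(1 + 2m(2k+1)) = O(n³k). ∎

## 5. DISCUSSION

Additional examples create states about which CS says nothing, and one might fear that such a state is merged wrongly. Lemma 2 shows why this cannot happen. Secure joins each child on an interior letter to the children on the endpoints of its interval, before that child is compared with any other state.

This observation lets a single induction replace the two inclusion lemmas of [6] and the separate step for larger samples. The proof does not use the tree invariant of [6] or track the subtrees folded during a merge. It also needs neither the filtering and the underlying learnability theorem used in [7], nor the analysis of splits used in [8].

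The result is insensitive to the following details of the algorithm.

- **Order.** The joins in line 4 and the edges in line 5 may be treated in any order, since the proof uses neither order.
- **Candidates.** With edges treated from left to right, line 6 may skip every p other than λ and the targets of edges already treated. The successful candidate Short(r) is either λ or a short prefix ya′ < ua. In the latter case it is the target of the edge of y starting at a′, which was treated earlier.
- **Earlier states.** Securing a previously chosen state again changes nothing. Joins within its edges are trivial, and joins across its edges fail by Lemma 1(b).
- **Unread letters and the bound k.** A rule that extends the edges of a secured state over unread letters has no effect, since that state already reads every letter. If M is a k-DFA, as in [6], a test that secured states have at most k edges always passes.

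## 6. CONCLUSION AND FUTURE WORK

For finite totally ordered alphabets and KRPNI as specified in Section 3, the set of Jitpattanakul and Surarerks is characteristic and has size O(n³k). The proof consists of one lemma on merges, one induction on rounds, and a count. We have not examined whether the bound on the total length is tight for this algorithm.
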